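# A Budget-Adaptive Allocation Rule with a Uniform Guarantee on the Probability of False Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fixed-budget ranking and selection (R&S) divides a limited number of simulation replications among competing designs in order to find the best one. The optimal computing budget allocation (OCBA) and its budget-adaptive refinement optimize a Bonferroni bound on the probability of correct selection (PCS), and their justification is asymptotic. In this paper, we construct a budget-adaptive rule with a guarantee for the exact PCS. Its sample sizes are explicit functions of two scalars. For normal designs, its probability of false selection (PFS) is within an absolute constant factor of the smallest PFS of any static allocation. This holds for every number of designs, every budget, and all means and variances with a unique best design. When gaps and variances are bounded above and below, the factor tends to one as the number of designs or the budget grows. We also show that the corresponding factor is unbounded for OCBA, for its budget-adaptive refinement, for the exact optimizer of the Bonferroni bound, and for every rule whose ratios ignore the budget.

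## 1. Introduction

Stochastic simulation is often the only practical way to compare the designs of a complex system. Each replication gives a noisy observation of one design, and replications are costly. Ranking and selection (R&S) asks how to divide a budget of $T$ replications among $k$ designs so that the design with the smallest sample mean is likely to be the true best. An allocation is judged by its probability of correct selection (PCS), or by its probability of false selection, $\mathrm{PFS}=1-\mathrm{PCS}$.

The optimal computing budget allocation (OCBA) of Chen et al. (2000) replaces PCS by a Bonferroni lower bound, called APCS, and lets $T\to\infty$. The resulting ratios do not depend on $T$. Cao et al. (2023) argue that they should, and derive a budget-adaptive rule by linearizing the optimality conditions for APCS. Their Theorem 1 states that this rule approximately maximizes APCS as $k\to\infty$, provided that gaps and variances are bounded above and below. The theorem gives no error bound and does not address PCS itself. They leave a rule achieving true optimality as an open direction.

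In this paper, we measure a rule against the exact optimum, and we compare error probabilities by their ratio so that the comparison remains meaningful at large budgets. The main obstacle is that every pairwise comparison involves the sample mean of the best design. One unlucky value of that mean can spoil many comparisons, and the Bonferroni bound counts this event once for each of them. We truncate the noise of the best design so that the event is counted once. We then give explicit sample sizes for the truncated problem and compare their total with that of an arbitrary allocation.

The paper makes three contributions.

1. We give a rule whose PFS is at most $280$ times the optimum for all $k$, $T$, gaps and variances (Theorem 1(a)). Consequently, it matches any allocation with PCS $\Phi(z)>1/2$ using at most $1+12/z^2$ times its budget (Proposition 3).
2. Under the assumption of Cao et al. (2023), we show that the PFS of the same rule is $1+o(1)$ times the optimum as $k\to\infty$, uniformly in $T$, and as $T\to\infty$, uniformly in $k$ (Theorem 1(b)). We also find the limit of the optimal PCS at the critical budget of order $k\log k$ (Proposition 4).
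3. We prove that OCBA and the rule of Cao et al. (2023) have neither property. A rule with the first property must depend on the budget and must depart from the usual balance equation for the best design (Propositions 1 and 2).

Like Theorem 1 of Cao et al. (2023), these results concern static allocations computed from the true means and variances.

## 2. Related literature

One line of work studies a fixed problem as $T\to\infty$. Glynn and Juneja (2004) characterize the ratios that maximize the exponential decay rate of PFS. Shi et al. (2024) refine this rate to a Bahadur–Rao expansion and obtain budget-dependent optimality conditions. They also add correction terms for the low-confidence scenarios of Peng et al. (2015). Their paper and Cao et al. (2023) are the closest to ours. The expansion is asymptotic in $T$ with the designs held fixed, whereas our first guarantee involves no limit.

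A second line works with the exact probability. Bechhofer (1969) and Bechhofer and Turnbull (1971) optimize a normal integral of the same form for comparing treatments with a control. Their setting corresponds to equal gaps, and the optimum is described by equations involving such integrals. We know of no earlier explicit rule that is within a constant factor of the optimal PFS on all instances.

Sequential procedures form a separate problem. They can exploit elimination when $k$ is large (Hong et al., 2022). Their fixed-confidence sample complexity for unit variances is now known up to a constant factor, in terms of an entropy of the gaps (Aronow et al., 2026; Yao et al., 2026). A related entropy appears in Proposition 4. A procedure that tracks a static rule with estimated parameters need not inherit its PFS (Wu and Zhou, 2018; Li and Wan, 2026), and we make no claim about such procedures.

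Several of our tools come from elsewhere. Truncating a common noise component before applying the union bound is the idea of the tangential bound of Berlekamp (1980) in coding theory. The near-tightness of a truncated union bound for independent events is also standard there (Shulman, 2003). Goldberger and Rudi (2026) use a common threshold to avoid over-counting the leading designs under an opportunity-cost objective. We also use Gaussian inequalities of Slepian (1962), Landau and Shepp (1970) and Fogarty (2026).

Section 3 sets up the problem. Section 4 explains the limits of existing rules and then presents the new one. Section 5 concludes, and the appendices contain the proofs.

## 3. Problem formulation

We use the following notation.

| Symbol | Meaning |
|---|---|
| $\mathcal K$ | Set of designs $\{1,\dots,k\}$, with $k\ge2$ |
| $\mu_i,\ \sigma_i^2$ | Mean and variance of design $i$, with $\sigma_i>0$ |
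| $b,\ \mathcal K'$ | Unique design with the smallest mean, and $\mathcal K\setminus\{b\}$ |
| $\delta_i,\ \delta_*$ | Gap $\mu_i-\mu_b$ of design $i\in\mathcal K'$, and the smallest gap |
| $I_i$ | $\sigma_i^2/\delta_i^2$, for $i\in\mathcal K'$ |
| $N_i,\ \lVert N\rVert$ | Replications given to design $i$, and their total over $\mathcal K$ |
| $\phi,\ \Phi,\ Q$ | Standard normal density, distribution function and tail $1-\Phi$ |
| $\psi(t)$ | $\phi(t)/t$, for $t>0$ |
| $\mathcal W$ | Lambert function, the inverse of $w\mapsto we^w$ on $(0,\infty)$ |

Unmarked sums, products and unions run over $\mathcal K'$. Replications are independent and normal, and the $N_i$ are treated as positive real numbers.

Put $s=\sigma_b/\sqrt{N_b}$ and $s_i=\sigma_i/\sqrt{N_i}$. Write the sample means as $\mu_b+sZ$ and $\mu_i-s_iZ_i$, where $Z$ and the $Z_i$ are independent standard normal variables. Then

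$$
\mathrm{PFS}(N)=\Pr\Big(\bigcup A_i\Big),\qquad A_i=\{sZ+s_iZ_i\ge\delta_i\},\qquad \Pr(A_i)=Q\Big(\frac{\delta_i}{\sqrt{s^2+s_i^2}}\Big).\tag{1}
$$

Our benchmark is the value of the exact problem,

$$
\text{Problem }\mathcal P:\qquad V(T)=\inf\{\mathrm{PFS}(N):\ \lVert N\rVert\le T\}.
$$

As $N_b\downarrow0$ with the other sample sizes fixed, PFS tends to $1/2$. Hence $0<V(T)\le1/2$. We call $N_b=0$, $N_i=T/(k-1)$ the *null allocation* and assign it the limiting value $\mathrm{PFS}=1/2$. It is an artifact of the continuous relaxation, but it has to be included in a statement about all budgets.

We repeatedly use two standard bounds:

$$
\frac{t^2}{1+t^2}\,\psi(t)\le Q(t)\le\psi(t)\qquad(t>0),\tag{2}
$$

$$
Q(t')\le e^{-(t'^2-t^2)/2}\,Q(t)\qquad(0\le t\le t').\tag{3}
$$

## 4. Budget allocation strategy

Section 4.1 compares existing rules with $V(T)$. Section 4.2 constructs our rule and states its guarantees. Section 4.3 gives a finite search that returns integer sample sizes.

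### 4.1. Limits of optimal computing budget allocation

The OCBA ratios are $w_i^*=I_i/\sum_{j\in\mathcal K}I_j$, where $I_b=\sigma_b(\sum I_i^2/\sigma_i^2)^{1/2}$. The ratios $\widetilde W(T)$ of Cao et al. (2023) adjust $w^*$ to the budget and tend to $w^*$ as $T\to\infty$. Their analysis uses the following assumption.

**Assumption 1.** There are fixed positive constants such that $\underline\sigma\le\sigma_i\le\bar\sigma$ for $i\in\mathcal K$ and $\underline\delta\le\delta_i\le\bar\delta$ for $i\in\mathcal K'$.

Even under this assumption, neither rule stays close to the optimum at all budgets.

**Proposition 1.** *Fix an instance whose gaps are not all equal. If $w(T)\to w^*$, then $\mathrm{PFS}(Tw(T))/V(T)$ grows exponentially as $T\to\infty$.*

*Proof:* See Appendix C.1.

This follows quickly from Glynn and Juneja (2004). A less evident difficulty lies in the balance equation

$$
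N_b=\sigma_b\sqrt{\sum N_i^2/\sigma_i^2}.\tag{4}
$$

It is satisfied by OCBA, by $\widetilde W(T)$, by the ratios of Glynn and Juneja, and by the exact maximizer of $\mathrm{APCS}=1-\sum\Pr(A_i)$. More generally, it is a first-order condition for minimizing any sum $\sum f_i(s^2+s_i^2)$ with $f_i'>0$. The leading term in the expansion of Shi et al. (2024) is such a sum.

**Proposition 2.** *Let $m=k-1$, let $\delta_i=\sigma_i=1$ for $i\in\mathcal K'$, and let $\sigma_b^2=m\log m$. Put $T_m=m(\log m)^{5/4}$ and fix $C\ge1$. As $m\to\infty$:*

*(a) $V(T_m)\to0$;*

*(b) $\mathrm{PFS}(N)\to1$, uniformly over allocations that satisfy (4) and $\lVert N\rVert=CT_m$;*

*(c) $\inf_w\sup_T\mathrm{PFS}(Tw)/V(T)\to\infty$, where $w$ ranges over positive ratios that do not depend on $T$.*

*Proof:* See Appendix C.2.

Solving the APCS problem more accurately therefore cannot give a guarantee for all instances.

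### 4.2. Budget-adaptive allocation rule

Call a pair $(r,x)$ *admissible* if $r\ge1/2$ and $0<x<\delta_*$. Here $x$ is the level at which the error in the sample mean of the best design is truncated, and $r$ is that level in standard deviations. Put $s=x/r$ and $q=\psi(r)$. We divide the error allowance $q$ among the non-best designs in the proportions

$$
p_i=\frac{J_i}{J},\qquad J_i=\frac{I_i}{(1-x^2/\delta_i^2)^2},\qquad J=\sum J_i.\tag{5}
$$

There are two ways for design $i$ to meet its allowance $p_iq$. The first controls all of $A_i$. By (1), the sample size that gives $\Pr(A_i)=Q(\sqrt v)$ is

$$
n_i(v)=\frac{\sigma_i^2v}{\delta_i^2-s^2v},
$$

with $n_i(v)=\infty$ when $s^2v\ge\delta_i^2$. This function is increasing and convex, and $n_i'(r^2)=J_i$. We use it at

$$
v_i=\mathcal W\big(r^2e^{r^2}/p_i^2\big),\qquad\text{so that}\quad \psi(\sqrt{v_i})=p_iq\quad\text{and}\quad r^2\le v_i\le r^2+2\log(1/p_i).\tag{6}
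$$

The second way controls only $A_i\cap\{Z\le r\}$. It uses $c_i(a_i+d_i)$ replications, where

$$
c_i=\frac{\sigma_i^2}{(\delta_i-x)^2},\qquad a_i=\frac{r^2(\delta_i-x)}{x},\qquad D_i=1+a_i+2\log\frac1{p_i},\qquad d_i=2\,\mathcal W\Big(\frac{e^{-a_i/2}}{p_i}\sqrt{\frac{D_i}{8\pi}}\Big).\tag{7}
$$

Each design takes the cheaper of the two:

$$
N_b(r,x)=\frac{\sigma_b^2r^2}{x^2},\qquad N_i(r,x)=\min\{n_i(v_i),\ c_i(a_i+d_i)\},\quad i\in\mathcal K'.\tag{8}
$$

Call the pair *untruncated* if the first term attains the minimum for every $i$. Since $n_i(r^2\delta_i/x)=c_ia_i$, a sufficient condition is

$$
xv_i\le r^2\delta_i\qquad\text{for all }i\in\mathcal K'.\tag{9}
$$

Define $G(r,x)=1-\prod\Phi(\sqrt{v_i})$ for untruncated pairs, and $G(r,x)=2q$ for all others.

**Lemma 1.** *For every admissible pair, $\mathrm{PFS}(N(r,x))\le G(r,x)\le2q$. The bound on PFS remains valid if non-best designs receive additional replications. If some admissible pair satisfies $\lVert N(r,x)\rVert\le T$, then $G$ attains its minimum over such pairs.*

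*Proof:* See Appendix A.1.

**The rule.** Among admissible pairs with $\lVert N(r,x)\rVert\le T$, choose one that minimizes $G$. If the minimum is below $1/2$, set $N^\circ(T)=N(r,x)$ and $\Gamma(T)=G(r,x)$. Otherwise, or if there is no such pair, let $N^\circ(T)$ be the null allocation and $\Gamma(T)=1/2$. Any unused budget may go to a non-best design.

**Remark 1.** Equation (6) says that $v_i+\log v_i+2\log J_i$ does not depend on $i$. In the limit $x\to0$, this is the simplified optimality condition that Cao et al. (2023) linearize. Thus the rule keeps their discounting of hard designs. The new elements are the weights (5), the second branch in (8), and the choice of $N_b$ without (4).

The next two lemmas compare (8) with an arbitrary allocation. For given $s$ and $r$, let

$$
\Psi_i(n)=\mathbb E\,Q\Big(\frac{\sqrt n\,(\delta_i-s\min\{Z,r\})}{\sigma_i}\Big).
$$

This is the probability that design $i$, with $n$ replications, beats the truncated sample mean of the best design.

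**Lemma 2.** *Let $N$ have PFS $\varepsilon$, put $s=\sigma_b/\sqrt{N_b}$, and let $r>0$ satisfy $Q(r)>\varepsilon$. Then $sr<\delta_*$ and*

$$
\sum\Psi_i(N_i)\le\frac{\varepsilon}{1-\varepsilon/Q(r)}.
$$

*Proof:* See Appendix A.2.

The following lemma is the main estimate. It bounds the replications that can be saved on design $i$ in terms of $\Psi_i$, with a coefficient that is the same for all designs.

**Lemma 3.** *For every admissible pair with $r\ge1$, every $i\in\mathcal K'$ and every $n>0$,*

$$
N_i(r,x)+J_i-n\le\frac{133\,J}{q}\,\Psi_i(n).
$$

*Proof:* See Appendix A.3.

**Theorem 1.**

*(a) For every $k\ge2$, all positive gaps and variances, and every $T>0$,*

$$
V(T)\le\mathrm{PFS}(N^\circ(T))\le\Gamma(T)\le280\,V(T).
$$

*(b) As $k+T\to\infty$, uniformly over instances satisfying Assumption 1,*

$$
\mathrm{PFS}(N^\circ(T))=(1+o(1))V(T)\qquad\text{and}\qquad\Gamma(T)=(1+o(1))V(T).
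$$

*Proof:* See Appendix B.

Part (b) covers the regime $k\to\infty$, $T=\mathcal O(k\log k)$ of Cao et al. (2023), the classical regime of a fixed instance with $T\to\infty$, and every regime between them. On the instances of Proposition 2 with budget $T_m$, part (a) shows that the PCS of our rule tends to one, while the PCS of every rule satisfying (4) tends to zero.

The constant $280$ has not been optimized. As a bound on PFS, it is informative only when $V(T)$ is small. Expressed in terms of budget, it gives a guarantee at every confidence level above one half.

**Proposition 3.** *On any instance, if some allocation with budget $T$ has PCS $\Phi(z)$ with $z>0$, then $N^\circ\big((1+12/z^2)T\big)$ has PCS at least $\Phi(z)$.*

*Proof:* See Appendix C.3.

We can also locate the budget at which a large problem becomes solvable by a static allocation. Let $S=\sum I_i$ and $H=\sum(I_i/S)\log(S/I_i)$.

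**Proposition 4.** *Let Assumption 1 hold, fix $\theta\in\mathbb R$, and let $T=S\{2H-\log(4\pi\log k)+2\theta\}$. As $k\to\infty$, both the optimal PCS and the PCS of $N^\circ(T)$ tend to $\max\{1/2,\ \exp(-e^{-\theta})\}$.*

*Proof:* See Appendix C.4.

### 4.3. Budget allocation algorithm

Evaluating (8) at one pair takes $\mathcal O(k)$ evaluations of elementary functions and of $\mathcal W$. For a constant-factor guarantee, it is enough to examine finitely many pairs.

**Algorithm 1.** *Input:* the gaps, the variances, and an integer budget $T\ge k$.

1. For each $N_b\in\{1,\dots,T\}$ and $j=0,1,2,\dots$, define $r$ by $\psi(r)=2^{-j}\psi(1)$ and set $x=r\sigma_b/\sqrt{N_b}$. Move to the next $N_b$ as soon as $x\ge\delta_*$.
2. Keep the admissible pairs with $\lVert N(r,x)\rVert\le T$.
3. Take a kept pair with the largest $r$ and round (8) up. If no pair was kept, give each design $\lfloor T/k\rfloor$ replications.

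**Proposition 5.** *Algorithm 1 uses fewer than $T+k$ replications. Its PFS is at most $560$ times that of any positive integer allocation with budget $T$.*

*Proof:* See Appendix C.5.

## 5. Conclusion

We have constructed a budget-adaptive rule whose PFS is within an absolute constant factor of the static optimum on every normal instance and at every budget. Under bounded gaps and variances, the rule is asymptotically optimal for the exact PFS, however $k$ and $T$ grow. Proposition 2 gives a precise form to the thesis of Cao et al. (2023): a rule that ignores the budget cannot be uniformly near-optimal.

Several questions remain. We have not determined the smallest constant in Theorem 1(a), nor tested the rule numerically. Non-normal outputs would require a replacement for Lemma 3. Estimating the parameters during sampling would require a separate analysis.

## Appendix A. Proof of Lemmas

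We first record some consequences of (5) and (7). Since $J_i=c_i\delta_i^2/(\delta_i+x)^2$,

$$
J_i\le c_i\le4J_i.\tag{A.1}
$$

When one design is under discussion, we drop the index from $a,c,d,D,p,v$ and write $h=\log(1/p)$ and $U=a+d$. Then

$$
pd=\phi(\sqrt U)\sqrt D,\qquad U\le D\le2(U+1).\tag{A.2}
$$

Indeed, (7) gives $de^{d/2}=e^h\sqrt{De^{-a}/(2\pi)}$, which is the identity in (A.2). Since $De^{-a}\le1+2h$, we have $de^{d/2}\le(1+2h)e^{(1+2h)/2}$. Hence $d\le1+2h$ and $U\le D$.

The identity and $d\le D$ give $p\ge\phi(\sqrt U)/\sqrt d$. Therefore $2h\le U+\log(2\pi d)\le U+d+1$, and $D=1+a+2h\le2U+2$.

For a sample size $n$ of design $i$, put $s_i=\sigma_i/\sqrt n$ and

$$
u=\frac nc,\qquad y=\sqrt u=\frac{\delta_i-x}{s_i},\qquad\beta=\frac s{s_i}=\frac{ry}{a}.\tag{A.3}
$$

With this notation, $\Pr(A_i\mid Z=z)=Q(y+\beta(r-z))$.

### A.1. Proof of Lemma 1

We claim that $\Pr(A_i,\ Z\le r)\le pq$. If $N_i=n_i(v)$, then $\Pr(A_i)=Q(\sqrt v)\le pq$ by (2) and (6).

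Otherwise $u=U$ and $\beta y-r=rd/a>0$. For $w\ge0$, we have $Q(y+\beta w)\le\psi(y)e^{-\beta yw}$ and $\phi(r-w)\le\phi(r)e^{rw}$. Hence

$$
\Pr(A_i,\ Z\le r)=\int_0^\infty Q(y+\beta w)\phi(r-w)\,dw\le\frac{\psi(y)\phi(r)}{\beta y-r}=q\,\frac{\phi(y)}{d}\,\frac ay.
$$

Since $a/y\le y\le\sqrt D$, this is at most $pq$ by (A.2), which proves the claim.

It follows that $\mathrm{PFS}\le Q(r)+\sum p_iq\le2q$. For an untruncated pair, the variables $sZ+s_iZ_i$ are positively correlated, so Slepian's inequality gives

$$
\mathrm{PFS}\le1-\prod(1-\Pr(A_i))=1-\prod\Phi(\sqrt{v_i})\le q.
$$

Increasing $N_i$ lowers $\Pr(A_i)$. It also lowers $\Pr(A_i\mid Z=z)$ for $z\le r$, because $\delta_i-sz>0$ there. Both bounds therefore survive additional replications of non-best designs.

Finally, both branches of (8) are at least $n_i(r^2)=\sigma_i^2r^2/(\delta_i^2-x^2)$. Together with $N_b\le T$, this bounds $r$ and keeps $x$ away from $0$ and $\delta_*$. Since $N(r,x)$ is continuous, the pairs within budget form a compact set. The untruncated pairs form a closed subset on which $G$ is continuous and at most $2q$. Thus $G$ is lower semicontinuous and attains its minimum. ∎

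### A.2. Proof of Lemma 2

By (1), $Q(r)>\varepsilon\ge\Pr(A_i)\ge Q(\delta_i/s)$. Hence $sr<\delta_i$ for every $i$.

Let $Q_i(z)=Q((\delta_i-sz)/s_i)$ and $F(z)=1-\prod(1-Q_i(z))$. The events $A_i$ are independent given $Z$, so $\varepsilon=\mathbb EF(Z)$. The function $F$ is increasing, so $F(r)\le\varepsilon/Q(r)$. For any $z\le z'$,

$$
\sum Q_i(z)\le-\log(1-F(z))\le\frac{F(z)}{1-F(z')}.\tag{A.4}
$$

Apply this with $z=\min\{Z,r\}$ and $z'=r$, and take expectations. The left side becomes $\sum\Psi_i(N_i)$, and $\mathbb EF(\min\{Z,r\})\le\varepsilon$. ∎

### A.3. Proof of Lemma 3

*Step 1: two lower bounds on $\Psi_i$.* In the notation (A.3),

$$
\Psi_i(n)=\Pr(Z_i\ge y,\ \ Z_i+\beta Z\ge y+\beta r).
$$

Rotate $(Z,Z_i)$ to the independent standard normal variables

$$
\xi=\frac{Z_i+\beta Z}{\sqrt{1+\beta^2}},\qquad\zeta=\frac{\beta Z_i-Z}{\sqrt{1+\beta^2}}.
$$

The point $(Z,Z_i)=(r,y)$ is sent to $(\xi,\zeta)=(t,\tau)$, where

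$$
t=\frac{y(a+r^2)}{\sqrt{a^2+r^2u}},\qquad\tau=\frac{r(u-a)}{\sqrt{a^2+r^2u}},\qquad t^2+\tau^2=r^2+u.
$$

Also $t=\delta_i/\sqrt{s^2+s_i^2}$, so $n=n_i(t^2)$.

Since $Z_i=(\xi+\beta\zeta)/\sqrt{1+\beta^2}$, the event defining $\Psi_i$ contains $\{\xi\ge t,\ \zeta\ge\tau\}$. It also contains $\{Z\ge r,\ Z_i\ge y\}$. Hence

$$
\Psi_i(n)\ge\max\{Q(t)Q(\tau),\ Q(r)Q(y)\}.\tag{A.5}
$$

*Step 2: the value at $\bar n=N_i(r,x)+J_i$.* We show that

$$
\Psi_i(\bar n)\ge pq/45.\tag{A.6}
$$

Evaluate $u,y,t,\tau$ at $n=\bar n$. Convexity of $n_i$, together with $v\ge r^2$ and $n_i'(r^2)=J_i$, gives $\bar n\le n_i(v)+J_i\le n_i(v+1)$. By (A.1), also $\bar n\le c(U+1)$. Thus

$$
t^2\le v+1,\qquad u\le U+1.
$$

Case 1: $\tau\le\sqrt2$. By (A.5), (2) and (6),

$$
\Psi_i(\bar n)\ge Q(\sqrt2)\,Q(\sqrt{v+1})\ge Q(\sqrt2)\,e^{-1/2}\,\frac{\sqrt{v(v+1)}}{v+2}\,pq.
$$

The fraction increases in $v$, so it is at least $\sqrt2/3$ for $v\ge1$. Since $Q(\sqrt2)>0.0786$, the coefficient of $pq$ exceeds $0.0224>1/45$.

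Case 2: $\tau>\sqrt2$. Then $u>a$ and $2<\tau^2\le(u-a)^2/u\le u-a$. It follows that

$$
u>2,\qquad d\ge u-a-1>1,\qquad t^2=r^2+u-\tau^2\ge1.
$$

Moreover, $a^2+r^2u\ge a(a+r^2)$ gives $t\tau\le ry(u-a)/a$. Using (2) and $\phi(t)\phi(\tau)=\phi(r)\phi(y)$, we obtain

$$
Q(t)Q(\tau)\ge\frac12\cdot\frac23\cdot\frac{\phi(r)\phi(y)}{t\tau}\ge\frac q3\,\psi(y)\,\frac a{u-a},\qquad Q(r)Q(y)\ge\frac q3\,\psi(y).
$$

Averaging the two bounds gives

$$
\Psi_i(\bar n)\ge\frac q6\,\psi(\sqrt u)\,\frac u{u-a}.
$$

The right side decreases in $u>a$, so we may replace $u$ by $U+1$. By (A.2) and $d>1$,

$$
\Psi_i(\bar n)\ge\frac{pq}6\,e^{-1/2}\,\frac d{d+1}\sqrt{\frac{U+1}D}\ge\frac{pq}{12\sqrt{2e}}>\frac{pq}{45}.
$$

This proves (A.6).

*Step 3: arbitrary $n$.* The lemma is trivial if $n\ge\bar n$. Let $n<\bar n$. Since $\delta_i-s\min\{Z,r\}\ge\delta_i-x$, inequality (3) and the bound $e^w\ge ew$ give

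$$
\Psi_i(n)\ge e^{(\bar n-n)/(2c)}\,\Psi_i(\bar n)\ge\frac{e(\bar n-n)}{2c}\cdot\frac{pq}{45}.
$$

By (A.1), $c\le4pJ$. Hence $\bar n-n\le(360/e)\,J\,\Psi_i(n)/q$, and $360/e<133$. ∎

## Appendix B. Proof of Theorem 1

The inequalities $V(T)\le\mathrm{PFS}(N^\circ(T))\le\Gamma(T)$ follow from Lemma 1 and $V(T)\le1/2$. It remains to bound $\Gamma(T)$.

### B.1. Proof of part (a)

Let $N^*$ be any allocation with $\lVert N^*\rVert\le T$, and let $\varepsilon$ be its PFS. If $135\varepsilon>\psi(1)=0.2419\ldots$, then $\Gamma(T)\le1/2<280\varepsilon$.

Otherwise, take any $q\in[135\varepsilon,\psi(1)]$. Define $r\ge1$ by $\psi(r)=q$, and put $x=r\sigma_b/\sqrt{N_b^*}$. By (2), $Q(r)\ge q/2$, so $\varepsilon/Q(r)\le2/135$. Lemma 2 shows that $(r,x)$ is admissible and that

$$
\sum\Psi_i(N_i^*)\le\frac{135\,\varepsilon}{133}\le\frac q{133}.
$$

Summing Lemma 3 with $n=N_i^*$ gives $\sum N_i(r,x)+J-\sum N_i^*\le J$. Since $N_b(r,x)=N_b^*$,

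$$
\lVert N(r,x)\rVert\le\lVert N^*\rVert\le T.\tag{B.1}
$$

With $q=135\varepsilon$, Lemma 1 now gives $\Gamma(T)\le270\varepsilon$. In both cases $\Gamma(T)\le280\varepsilon$, and we take the infimum over $N^*$. ∎

### B.2. Proof of part (b)

Consider a sequence of instances and budgets that satisfies Assumption 1 and has $k+T\to\infty$. It suffices to find a subsequence along which $\Gamma(T)/V(T)\to1$. All asymptotic estimates below are uniform in $i$. The $I_i$ are bounded above and below, so $S=\sum I_i$ is of order $k$.

If $V(T)=1/2$, the ratio equals one. We may therefore choose $N^*$ with $\lVert N^*\rVert\le T$ and PFS $\varepsilon=(1+o(1))V(T)$, where $\varepsilon<1/2$.

The function $v\mapsto Q(\sqrt v)$ has derivative $-\psi(\sqrt v)/2$ and is convex. By (6), for any admissible pair and any $v_i^*\ge0$,

$$
v_i^*-v_i\ge\frac2{p_iq}\Big\{Q(\sqrt{v_i})-Q(\sqrt{v_i^*})\Big\}.\tag{B.2}
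$$

After passing to a subsequence, one of the following two cases holds throughout.

**Case 1: $T\le k^{5/4}$.** Then $k\to\infty$. Take any sequence $q\le\psi(1/2)=0.7041\ldots$ with $\log(1/q)=\mathcal O(k^{1/4})$, and consider the pair defined by

$$
\psi(r)=q,\qquad x=k^{-3/8}r.\tag{B.3}
$$

Here $r\ge1/2$, $r^2=\mathcal O(k^{1/4})$ and $x\to0$. The pair is eventually admissible, and $p_i=(1+o(1))I_i/S$.

By (6), $v_i\to\infty$ and $v_i=\mathcal O(k^{1/4})$. Hence $xv_i/r^2=\mathcal O(k^{-1/8})$, and the pair is eventually untruncated by (9). Moreover, $Q(\sqrt{v_i})=(1+o(1))p_iq$ and $n_i(v_i)=I_iv_i+\mathcal O(k^{-3/4}v_i^2)$. Therefore

$$
\lVert N(r,x)\rVert=\sum I_iv_i+\mathcal O(k^{3/4}),\qquad G(r,x)=1-e^{-(1+o(1))q}.\tag{B.4}
$$

We now use Corollary 2.2 of Fogarty (2026), which rests on Ehrhard's inequality. It concerns centered Gaussian vectors $X,Y$ such that $\operatorname{Cov}(Y)-\operatorname{Cov}(X)$ is positive semidefinite. For every closed convex set $K$ with $\Pr(Y\in K)\ge1/2$, it states that $\Pr(X\in K)\ge\Pr(Y\in K)$.

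Apply this under $N^*$, with $X_i=s_iZ_i$, $Y_i=sZ+s_iZ_i$ and $K=\prod(-\infty,\delta_i]$. Writing $v_i^*=N_i^*/I_i$, we get $\prod\Phi(\sqrt{v_i^*})\ge1-\varepsilon$. Consequently,

$$
\sum Q(\sqrt{v_i^*})\le\lambda:=-\log(1-\varepsilon)<\log2.
$$

Suppose that $q\ge(1+\eta)\lambda$ for a fixed $\eta>0$. Multiplying (B.2) by $I_i$ and summing gives

$$
T-\sum I_iv_i\ge\sum I_i(v_i^*-v_i)\ge2S\Big(1-\frac1{1+\eta}-o(1)\Big).\tag{B.5}
$$

The right side is positive and of order $k$. By (B.4), the pair is eventually within budget.

For fixed $0<\eta<0.01$, the choice $q=(1+\eta)\lambda$ is allowed. First, $1.01\log2<\psi(1/2)$. Second, some non-best design has $N_i^*\le T/(k-1)$, so (1) gives $\log(1/\varepsilon)=\mathcal O(k^{1/4})$.

By (B.4) and concavity of $w\mapsto1-e^{-w}$, we conclude that $\Gamma(T)\le(1+\eta+o(1))\varepsilon$. Now let $\eta\downarrow0$.

**Case 2: $T>k^{5/4}$.** Then $T/k>T^{1/5}\to\infty$ and $\log k=o(T/k)$. Write $\varepsilon=Q(z)$. Equal allocation gives $V(T)\le ke^{-\gamma T/k}$ for a constant $\gamma>0$. Hence $z\to\infty$, $T=\mathcal O(kz^2)$ and $\log k=o(z^2)$. By (3), for every fixed $\eta>0$,

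$$
kQ(\eta z)=o(1),\qquad kQ((1+\eta)z)=o(\varepsilon).\tag{B.6}
$$

Let $s$ and $s_i$ refer to $N^*$, and now put $v_i^*=\delta_i^2/(s^2+s_i^2)$. By (1), $v_i^*\ge z^2$. Thus $sz<\delta_i$, $s_iz<\delta_i$ and

$$
N_i^*=n_i(v_i^*)\ge\frac{I_iz^2}{1-s^2z^2/\delta_i^2}.\tag{B.7}
$$

We first show that, along a further subsequence, there is a fixed $\kappa\in(0,1)$ with

$$
sz\le(1-\kappa)\delta_*.\tag{B.8}
$$

If $k$ is bounded, this follows from (B.7) and $T=\mathcal O(z^2)$.

If $k\to\infty$, consider the allocation $N_b=\sqrt k\,z^2$, $N_i=(1+2\eta)^2I_iz^2$. Eventually each of its pairwise error probabilities is at most $Q((1+\eta)z)$. By (B.6), its PFS is eventually below $V(T)$, so its total exceeds $T$. Since $\eta$ is arbitrary, $T\le(1+o(1))Sz^2$. On the other hand, (B.7) gives $T\ge Sz^2(1+s^2z^2/\bar\delta^2)$. Hence $sz\to0$, which proves (B.8).

Next we show that the Bonferroni bound is tight at $N^*$. Put $z'=(1+\kappa/2)z$. By (B.8), $(\delta_i-sz')/s_i\ge\kappa z/2$. In the notation of Appendix A.2, $F(z')\le kQ(\kappa z/2)=o(1)$. Splitting at $Z=z'$ and using (A.4) and (B.6), we get

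$$
\sum Q(\sqrt{v_i^*})=\mathbb E\sum Q_i(Z)\le\frac{\varepsilon}{1-F(z')}+kQ(z')=(1+o(1))\varepsilon.\tag{B.9}
$$

Finally, fix $\eta>0$, define $r$ by $\psi(r)=q=(1+\eta)\varepsilon$, and put $x=sr$. Then $r/z\to1$, so $x\le(1-\kappa+o(1))\delta_*$ and each $p_i$ is of order $1/k$. By (6), $v_i=(1+o(1))r^2$.

The pair is therefore eventually admissible and untruncated, with $n_i'(v_i)=(1+o(1))J_i$ and $Q(\sqrt{v_i})=(1+o(1))p_iq$. Convexity of $n_i$, (B.2) and (B.9) give

$$
\sum\{N_i^*-n_i(v_i)\}\ge\sum n_i'(v_i)(v_i^*-v_i)\ge2J\Big(1-\frac1{1+\eta}-o(1)\Big),
$$

which is eventually positive. Since $N_b(r,x)=N_b^*$, the pair is within budget. Thus $\Gamma(T)\le q=(1+\eta)\varepsilon$, and we let $\eta\downarrow0$. ∎

## Appendix C. Proof of Propositions

### C.1. Proof of Proposition 1

For positive ratios $w$, let $g_i(w)=\delta_i^2/(\sigma_i^2/w_i+\sigma_b^2/w_b)$. PFS lies between $\max_i\Pr(A_i)$ and $\sum\Pr(A_i)$. Hence, whenever $w(T)\to w$,

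$$
-T^{-1}\log\mathrm{PFS}(Tw(T))\to\tfrac12\min_ig_i(w).
$$

The ratio to $V(T)$ therefore grows exponentially unless $w$ maximizes $\min_ig_i$.

By Glynn and Juneja (2004), the maximizer is positive, makes all $g_i$ equal, and satisfies (4). For OCBA,

$$
\frac1{g_i(w^*)}=\sum_{j\in\mathcal K}I_j+\frac{\sigma_b^2}{w_b^*\delta_i^2}.
$$

These values differ when the gaps differ, so $w^*$ is not the maximizer. ∎

### C.2. Proof of Proposition 2

Write $\ell=\log m$.

(a) Take $N_b=T_m/2$ and $N_i=T_m/(2m)$. Then $s^2=2\ell^{-1/4}$ and $s_i^2=2\ell^{-5/4}$. A false selection requires $sZ\ge1/2$ or $s_iZ_i\ge1/2$ for some $i$. Hence

$$
\mathrm{PFS}\le Q(1/(2s))+m\,e^{-\ell^{5/4}/16}\to0.
$$

(b) By (4) and the Cauchy–Schwarz inequality, $N_b\ge\sqrt\ell\sum N_i$. For large $m$, this gives $N_b\ge T_m/2$ and $\sum N_i\le Cm\ell^{3/4}$. Thus $s^2\le2\ell^{-1/4}$, and at least $m/2$ non-best designs have $N_i\le2C\ell^{3/4}$.

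On the event $sZ\ge-1$, a correct selection requires $Z_i<2\sqrt{N_i}$ for every $i$. Therefore

$$
\mathrm{PCS}\le Q(1/s)+\exp\Big\{-\frac m2\,Q\big(\sqrt{8C}\,\ell^{3/8}\big)\Big\}.
$$

The tail probability in the exponent equals $e^{-\mathcal O(\ell^{3/4})}=m^{-o(1)}$, so both terms tend to zero.

(c) If $w$ does not maximize $\min_ig_i$, the supremum over $T$ is infinite by Appendix C.1. If it does, then $Tw$ satisfies (4), and (a) and (b) apply at $T=T_m$. ∎

### C.3. Proof of Proposition 3

Landau and Shepp (1970) prove the following. If a convex set $K$ has standard Gaussian measure at least $\Phi(z)$ with $z>0$, then $\lambda K$ has measure at least $\Phi(\lambda z)$ for every $\lambda\ge1$.

By (1), correct selection is a convex set in the coordinates $(Z,(Z_i)_i)$. Multiplying all sample sizes by $\lambda^2$ dilates this set by $\lambda$. With $\lambda^2=1+12/z^2$, inequality (3) gives

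$$
V(\lambda^2T)\le Q(\lambda z)\le e^{-6}Q(z).
$$

Since $280e^{-6}<1$, Theorem 1(a) completes the proof. ∎

### C.4. Proof of Proposition 4

The budget is $\mathcal O(k\log k)$, so Case 1 of Appendix B.2 applies. Fix $q\in(0,\log2)$ and use the pair (B.3). By (6),

$$
v_i=2\log\frac1{p_iq}-\log(2\pi v_i)=2\log\frac S{I_i}-2\log q-\log(4\pi\log k)+o(1).
$$

Hence (B.4) becomes

$$
\lVert N(r,x)\rVert=T-2S(\theta+\log q)+o(k),\qquad G(r,x)\to1-e^{-q}.
$$

The pair is eventually within budget if $q>e^{-\theta}$, and eventually over budget if $q<e^{-\theta}$.

Put $\lambda_0=\min\{\log2,e^{-\theta}\}$. The first of these statements, together with $\Gamma(T)\le1/2$, gives $\limsup\Gamma(T)\le1-e^{-\lambda_0}$.

Suppose that $-\log(1-V(T))\to\lambda_1<\lambda_0$ along a subsequence, and choose $q\in(\lambda_1,\lambda_0)$. By (B.4) and (B.5), the pair is eventually within budget, which contradicts $q<e^{-\theta}$. Thus $V(T)$ and $\Gamma(T)$ both tend to $1-e^{-\lambda_0}$, as does the PFS of the rule, which lies between them. ∎

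### C.5. Proof of Proposition 5

Rounding adds fewer than $k$ replications and does not change $N_b$, so Lemma 1 applies to the rounded allocation.

Let $N^*$ be a positive integer allocation with budget $T$ and PFS $\varepsilon$. If $135\varepsilon>\psi(1)$, then $560\varepsilon>1$ and there is nothing to prove.

Otherwise, some $q=2^{-j}\psi(1)$ lies in $[135\varepsilon,270\varepsilon)$. The algorithm examines the pair with this $q$ and $N_b=N_b^*$, and keeps it by (B.1). The selected pair has $r$ at least as large, so its PFS is at most $2q<540\varepsilon$. ∎
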